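\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Id}{Id}

\title{A short proof of the range characterization\\ of the single-quadrant ADRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ren and Rim showed that the range of the single-quadrant approximate
discrete Radon transform (ADRT) of real $N\times N$ images, $N=2^n$, is cut out
by $N(N-1)/2$ independent linear constraints. We give a short, self-contained
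proof. Once the columns are interleaved in pairs, each level of the transform
becomes the recurrence $y_k=x_{k-1}+x_k$, from which its inverse and its range
can be read off. The characterization follows by chaining $n$ equivalences, and
the independence of the constraints follows from a telescoping sum.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 44A12, 65R10, 15A04

\section{Introduction}

The Radon transform records the integrals of a function along the lines of the
plane. These integrals cannot be prescribed freely: they obey the moment
conditions of Helgason and Ludwig \cite{Helgason,Natterer}. A range
characterization lists all relations of this kind, and so decides whether given
data come from an image. The same question arises for any discretization that
produces more line sums than there are pixels.

The approximate discrete Radon transform (ADRT) of G\"otz and Druckm\"uller
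\cite{GD} and Brady \cite{Brady} is one such discretization. For an $N\times N$
image with $N=2^n$, it forms sums along digital lines in $n$ levels, doubling the
length of the lines at each level. Press \cite{Press} inverted it by a multigrid
iteration, and Rim \cite{Rim20} found an exact inversion formula that uses only
one quadrant of slopes.

One quadrant turns $N^2$ pixel values into $N^2+N(N-1)/2$ line sums. Li, Ren and
Rim \cite{LRR} accounted for the excess by describing the range with $N(N-1)/2$
independent linear constraints on the intermediate results of Rim's formula.
Their proof first establishes bijectivity on half-strips, computing the preimage
of each Kronecker delta. Five lemmas then treat supports, linear independence
(through a Gram matrix), localization, mass constraints, and the range of one
level. Finally, the preimage of the data space is split into a direct sum over
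the levels, and two kinds of constraints are counted.

In this note we prove the same theorem, including the number and the independence
of the constraints, from the single identity $y_k=x_{k-1}+x_k$. It describes a
level after the pixels of two adjacent slopes are numbered alternately. In this
numbering the admissible support is an interval, and the five lemmas reduce to
one fact: on an interval, the sums of neighboring unit vectors and the
alternating vector form a basis. We then obtain the range \emph{before} counting,
so independence is a consequence and no decomposition across levels is needed.
Preimages of Kronecker deltas are not needed either. The proof consists of
Lemmas~\ref{lem:inter} and~\ref{lem:basis} and Theorem~\ref{thm:main}, and it
relies on no outside result. Our statement corrects two index misprints in the
arXiv text of \cite{LRR}; see Remark~\ref{rem:statement}.

Several ingredients come from earlier work. The half-strip setting, the
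level-by-level constraints, the vectors that define them, and the dimension count
with the alternating vector are from \cite{LRR}. The inverse in
Lemma~\ref{lem:inter} is Rim's formula \cite{Rim20} in a different numbering.
That the levels act as convolutions up to permutations is due to Li, Otness, Ren
and Rim \cite{LORR}, who use it to find singular value decompositions; we rely on
the account of their work in \cite{Rim26}. The latter paper also writes the
levels as $2\times2$ Fourier multipliers and interprets the theorem of
\cite{LRR} as the cancellation of a pole. Our contribution is the short
derivation of the theorem from the convolution structure. It also shows that each
support constraint can be taken to be an equality of two entries
(Corollary~\ref{cor:explicit}).

\section{Digital lines and the ADRT}

This section recalls the definitions. We follow \cite{LRR}, but fix $n\ge1$ and
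$N=2^n$ and omit the superscript $n$.

Let $I_k:=\{0,\dots,k-1\}$. An \emph{image} is a function
$f:\ZZ\times I_N\to\RR$; its first argument is the height and its second the
column. Let $\cF_+$ be the space of images that vanish at all sufficiently
negative heights, and $\cF_0$ the space of images supported in the square
$I_N\times I_N$. The \emph{pixel} $\delta_{h,s}$ is the image equal to $1$ at
$(h,s)$ and $0$ elsewhere. We write $f\cdot g:=\sum_{h,s}f(h,s)g(h,s)$ when one
factor is finitely supported.

\begin{definition}
The \emph{digital lines} $D_{m,\ell}\langle h,s\rangle$, for $0\le m\le n$,
$\ell\in I_{2^{n-m}}$, $h\in\ZZ$ and $s\in I_{2^m}$, are given by
$D_{0,\ell}\langle h,0\rangle:=\{(h,\ell)\}$ and
\begin{equation}\label{eq:dline}
  D_{m,\ell}\langle h,2q+r\rangle
  :=D_{m-1,2\ell}\langle h,q\rangle\cup D_{m-1,2\ell+1}\langle h+q+r,q\rangle,
  \qquad r\in\{0,1\}.
\end{equation}
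Let $R_m[f](h,\ell2^m+s)$ be the sum of $f$ over $D_{m,\ell}\langle h,s\rangle$.
The \emph{single-quadrant ADRT} is $R:=R_n$.
\end{definition}

For $1\le m\le n$, call a pair $(\ell,q)\in I_{2^{n-m}}\times I_{2^{m-1}}$ a
\emph{block} of level $m$. Its \emph{input columns} are $a,b$ and its
\emph{output columns} are $c,c+1$, where
\[
  a:=\ell2^m+q,\qquad b:=a+2^{m-1},\qquad c:=\ell2^m+2q .
\]
As the block varies, the input pairs partition $I_N$, and so do the output pairs.
The two sets on the right of \eqref{eq:dline} lie in different columns. Hence
$R_m=S_mR_{m-1}$, where the \emph{level} $S_m:\cF_+\to\cF_+$ acts on each block by
\begin{equation}\label{eq:S}
  S_m[f](h,c+r):=f(h,a)+f(h+q+r,b),\qquad r\in\{0,1\}.
\end{equation}
Since $R_0=\Id$, we have $R=S_n\cdots S_1$.

Finally, for $0\le m\le n$, let $\cG_m$ be the space of images supported in
\begin{equation}\label{eq:E}
  E_m:=\{(h,s)\in\ZZ\times I_N:\ -(s\bmod 2^m)\le h<N\}.
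\end{equation}
Thus $\cG_0=\cF_0$ has dimension $N^2$, and the data space $\cG_n$ has dimension
$\sum_{s\in I_N}(N+s)=N^2+N(N-1)/2$.

\section{Range characterization}

We first invert a level on $\cF_+$. Next we find the image of $\cG_{m-1}$ under
$S_m$, and then we pass from one level to all of them.

\subsection{Characterization of $R[\cF_+]$}

In each block, number the input pixels $u_k$ and the output pixels $e_k$ by the
integers, alternating between the two columns:
\[
  u_{2h-1}:=\delta_{h+q,b},\qquad u_{2h}:=\delta_{h,a},\qquad
  e_{2h}:=\delta_{h,c},\qquad e_{2h+1}:=\delta_{h,c+1}.
\]

\begin{lemma}[Interleaving]\label{lem:inter}
For $1\le m\le n$, the level $S_m$ is a bijection of $\cF_+$, and in each block
\begin{equation}\label{eq:edge}
  S_m[u_k]=e_k+e_{k+1},\qquad k\in\ZZ.
\end{equation}
\end{lemma}

\begin{proof}
For $f,g\in\cF_+$, put $x_k:=f\cdot u_k$ and $y_k:=g\cdot e_k$. By \eqref{eq:S},
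$g=S_m[f]$ means that $y_{2h}=x_{2h}+x_{2h-1}$ and $y_{2h+1}=x_{2h}+x_{2h+1}$ in
every block, that is,
\[
  y_k=x_{k-1}+x_k,\qquad k\in\ZZ .
\]
This gives \eqref{eq:edge}. Among sequences that vanish for all sufficiently
negative $k$, the recurrence has exactly one solution, namely the finite sum
$x_k=y_k-y_{k-1}+y_{k-2}-\cdots$.
\end{proof}

It follows that $R$ is a bijection of $\cF_+$, and we may define the
\emph{partial inverses}
\[
  T_n:=\Id,\qquad T_{m-1}:=S_m^{-1}T_m\quad(1\le m\le n),
  \qquad\text{so that}\quad T_0=R^{-1}.
\]

\subsection{Basis lemma}

The constraints of \cite{LRR} are stated in terms of the following images,
attached to a block of level $m$:
\[
  \phi_p:=\delta_{p,c}+\delta_{p,c+1},\qquad
  \psi_p:=\delta_{p,c}+\delta_{p-1,c+1},\qquad
  \mu:=\sum_{p=-2q}^{N-1}\delta_{p,c}-\sum_{p=-2q-1}^{N-1}\delta_{p,c+1}.
\]
They are sorted into two families,
\begin{equation}\label{eq:XY}
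\begin{aligned}
  X&:=\{\phi_p:-q\le p<N\}\cup\{\psi_p:-2q\le p<N-q\},\\
  Y&:=\{\phi_p:-2q\le p<-q\}\cup\{\psi_p:N-q\le p<N\}\cup\{\mu\}.
\end{aligned}
\end{equation}
Let $X_m$ and $Y_m$ be the unions of these families over the blocks of level $m$.

\begin{lemma}[Basis]\label{lem:basis}
For $1\le m\le n$:
\begin{enumerate}
\item[(i)] $S_m$ maps the pixel basis of $\cG_{m-1}$ bijectively onto $X_m$;
\item[(ii)] $X_m$ and $Y_m$ are disjoint, and together they form a basis of
$\cG_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one block. By \eqref{eq:edge},
\[
  \phi_p=e_{2p}+e_{2p+1}=S_m[\delta_{p,a}],\qquad
  \psi_p=e_{2p-1}+e_{2p}=S_m[\delta_{p+q,b}].
\]
In columns $a$ and $b$, the set $E_{m-1}$ consists of the heights $-q\le h<N$.
This proves (i).

In columns $c$ and $c+1$, the set $E_m$ starts at heights $-2q$ and $-2q-1$ and
ends at height $N-1$. Its pixels there are therefore the $e_k$ with $k$ in the
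interval
\[
  V:=\{-4q-1,\dots,2N-1\}.
\]
The list \eqref{eq:XY} contains each of the $|V|-1$ sums $e_k+e_{k+1}$ with
$k,k+1\in V$ exactly once, and also $\mu=\sum_{k\in V}(-1)^ke_k$. The sums are
independent, being the images of distinct pixels under the injective map $S_m$,
and $\mu\ne0$ is orthogonal to each of them. So we have $|V|$ independent vectors
in a space of dimension $|V|$. This proves (ii).
\end{proof}

\subsection{Characterization of $R[\cF_0]$}

Let $P_m:\cF_+\to\Span Y_m$ be any linear map that fixes each member of $Y_m$ and
annihilates $X_m$. For example, restrict an image to $E_m$, expand it in the
basis $X_m\cup Y_m$, and discard the $X_m$ terms. Define
\begin{equation}\label{eq:FR}
  \cF_R:=\{g\in\cG_n:\ P_mT_m[g]=0\ \text{ for } m=1,\dots,n\}.
\end{equation}
By the \emph{scalar constraints} we mean the coordinates of the $P_mT_m[g]$ in
the bases $Y_m$, regarded as linear functionals of $g\in\cG_n$.

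\begin{theorem}[Range characterization; Li, Ren and Rim]\label{thm:main}
The map $R:\cF_0\to\cF_R$ is a bijection. There are $N(N-1)/2$ scalar
constraints, and they are linearly independent. Moreover, if $g\in\cF_R$, then
$T_m[g]$ is supported in $E_m$ for $0\le m\le n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basis}, $S_m[\cG_{m-1}]=\Span X_m=\cG_m\cap\ker P_m$. Since
$T_m=S_mT_{m-1}$ and $S_m$ is injective, every $g\in\cF_+$ satisfies
\begin{equation}\label{eq:step}
  T_{m-1}[g]\in\cG_{m-1}
  \quad\Longleftrightarrow\quad
  T_m[g]\in\cG_m\ \text{ and }\ P_mT_m[g]=0 .
\end{equation}
Applying \eqref{eq:step} for $m=1,\dots,n$ in turn gives
\[
  R^{-1}[g]\in\cF_0\quad\Longleftrightarrow\quad g\in\cF_R ,
\]
and shows that in this case $T_m[g]\in\cG_m$ for all $m$. As $R$ is a bijection
of $\cF_+$, the first and last assertions follow.

By Lemma~\ref{lem:basis} again, the number of scalar constraints is
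\[
  \sum_{m=1}^n|Y_m|=\sum_{m=1}^n(\dim\cG_m-\dim\cG_{m-1})
  =\dim\cG_n-N^2=\frac{N(N-1)}2 .
\]
Their common kernel $\cF_R=R[\cF_0]$ has dimension $N^2$. Its codimension in
$\cG_n$ thus equals their number, so they are linearly independent.
\end{proof}

This completes the proof of the characterization. As a supplement, the same
numbering lets us state the constraints without projections.

\begin{corollary}[Explicit constraints]\label{cor:explicit}
An image $g\in\cG_n$ lies in $R[\cF_0]$ if and only if, for $1\le m\le n$ and
each block of level $m$, the image $w=T_m[g]$ satisfies the support constraints
\[
  w(p,c)=w(p-1,c+1)\quad(-2q\le p<-q),\qquad
  w(p,c)=w(p,c+1)\quad(N-q\le p<N)
\]
and the mass constraint $w\cdot\mu=0$. These $N(N-1)/2$ equations are linearly
independent on $\cG_n$.
\end{corollary}

\begin{proof}
Regard $V$ as a path whose edges are the sums $e_k+e_{k+1}$. Deleting the $2q$
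edges that belong to $Y$ leaves $2q+1$ intervals: the pairs $\{2p-1,2p\}$ for
$-2q\le p<-q$, the pairs $\{2p,2p+1\}$ for $N-q\le p<N$, and one interval between
them. As in Lemma~\ref{lem:basis}, the edges of an interval span the vectors on
it with alternating sum zero. Hence $w\in\cG_m$ lies in $\Span X_m$ exactly when,
in each block, its alternating sum vanishes on each of these intervals. The pairs
give the support constraints. Given those, the remaining interval gives
$w\cdot\mu=0$.

The stated equations may therefore replace $P_mT_m[g]=0$ in \eqref{eq:step}.
There are $2q+1=|Y|$ of them per block, so the proof of Theorem~\ref{thm:main}
applies unchanged.
\end{proof}

\begin{remark}[Comparison with the printed statement]\label{rem:statement}
In the arXiv text of \cite{LRR}, the definition of $\cF_R$ lists only
$m=2,\dots,n$, although the count $N(N-1)/2$ there includes the $N/2$ mass
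constraints of level $1$. These cannot be omitted. Indeed, let $g$ be the image
with $T_1[g]=\delta_{0,0}\in\cG_1$. By \eqref{eq:step}, $g$ lies in $\cG_n$ and
satisfies all constraints with $m\ge2$. But $\delta_{0,0}$ violates a mass
constraint of level $1$, so $g\notin R[\cF_0]$.

Also, the $\psi_p$ in $Y$ are printed there with $p\le N$. Since
$\psi_N\notin\cG_m$, the intended range is $p<N$, which is again the one counted.
Lastly, $P_m$ is introduced there as a projection to $\Span Y_m$ directly after
the splitting into the spans of $X$ and $Y$. We have allowed every projection
compatible with that splitting.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Brady}
{\sc M.~L. Brady}, {\em A fast discrete approximation algorithm for the Radon
transform}, SIAM J. Comput., 27 (1998), pp.~107--119.

\bibitem{GD}
{\sc W.~G\"otz and H.~Druckm\"uller}, {\em A fast digital Radon transform: an
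efficient means for evaluating the Hough transform}, Pattern Recognition, 29
(1996), pp.~711--718.

\bibitem{Helgason}
{\sc S.~Helgason}, {\em The Radon Transform}, 2nd ed., Birkh\"auser, Boston,
1999.

\bibitem{LORR}
{\sc W.~Li, K.~Otness, K.~Ren, and D.~Rim}, {\em An explicit spectral
decomposition of the ADRT}, preprint, 2024.

\bibitem{LRR}
{\sc W.~Li, K.~Ren, and D.~Rim}, {\em A range characterization of the
single-quadrant ADRT}, Math. Comp., 92 (2023), pp.~283--306; arXiv:2010.05360.

\bibitem{Natterer}
{\sc F.~Natterer}, {\em The Mathematics of Computerized Tomography}, SIAM,
Philadelphia, 2001.

\bibitem{Press}
{\sc W.~H. Press}, {\em Discrete Radon transform has an exact, fast inverse and
generalizes to operations other than sums along lines}, Proc. Natl. Acad. Sci.
USA, 103 (2006), pp.~19249--19254.

\bibitem{Rim20}
{\sc D.~Rim}, {\em Exact and fast inversion of the approximate discrete Radon
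transform from partial data}, Appl. Math. Lett., 102 (2020), 106159.

\bibitem{Rim26}
{\sc D.~Rim}, {\em Explicit oblique inverses of the approximate discrete Radon
transform}, preprint, arXiv:2610.23363, 2026.

\end{thebibliography}

\end{document}
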